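# A Short Convergence Proof for Gradient Boosting with Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Primal Averaging Gradient Boosting (SPA-GBM) adds weak learners to one sequence of models and predicts with a running average of that sequence. The main theorem of İlhan's 2025 thesis asserts that it converges linearly, at a specified rate, throughout a specified parameter region. **That theorem is false as stated, so it cannot be proved at full strength.** The rate fails for least squares on two samples, and the region contains parameters at which the algorithm need not converge at all. We give a short, self-contained proof of a corrected theorem under the same assumptions on the loss and the weak learners. For a $\sigma$-smooth, $\mu$-strongly convex risk, step size $\eta$ and averaging weight $c$, convergence is linear whenever
$$\eta\Big(\mu+\frac{\sigma-\mu}{c(2-c)}\Big)<2 .$$
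This includes the whole original region for the squared loss. For general losses it includes the part with $c\ge 0.134$, as well as the step-size formula proposed in the thesis. As $c\to0$, our restriction $\sigma\eta=O(c)$ for general losses is necessary.

*Keywords:* Gradient boosting, primal averaging, momentum, Lyapunov analysis, linear convergence, counterexample.

# Chapter 1. Introduction

Gradient boosting builds a predictor by repeatedly fitting a weak learner to the negative gradient of the training loss [1]. İlhan [2] combines it with primal averaging, a form of momentum, and obtains SPA-GBM. The theoretical guarantee offered for this method is a linear convergence theorem [2, Theorem 1].

Momentum is delicate in boosting because a weak learner only approximates the gradient, and its errors can accumulate in the momentum term. Accelerated boosting handles this by correcting the residuals [3]. SPA-GBM makes no correction. Its analysis in [2] uses five lemmas and four corollaries, and three of its steps are invalid.

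Our argument tracks the quadratic upper model of the loss. Two consecutive models differ by an affine function, which we bound by evaluating it at two points. The only remaining cross term telescopes, because the current learner was also a candidate in the previous round.

The contributions are these:

1. We prove a corrected theorem of the same form as the original: a potential contracts by an explicit factor at every step (Theorem 1). The proof uses no lemma from [2] and no outside convergence result.
2. We show that the original rate is false for every $c$ (Proposition 1).
3. We show that no change of rate or potential can rescue the whole original region (Proposition 2).

# Chapter 2. A Short Convergence Proof for Gradient Boosting with Primal Averaging

Section 2.1 records the original claim and the related literature. Section 2.2 contains the entire convergence proof. Section 2.3, which that proof does not use, shows why the statement had to change.

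## 2.1 Background

### 2.1.1 SPA-GBM and Its Stated Guarantee

Fix $\eta>0$ and $c\in(0,1)$, and put $\chi=(1-c)/c$. Starting from $s_0=x_0$, SPA-GBM fits a weak learner $b_m$ to the residual $r_m=-\nabla L(x_m)$ and sets
$$s_{m+1}=s_m+\eta b_m,\qquad x_{m+1}=(1-c)x_m+c\,s_{m+1}. \tag{2.1}$$
The thesis considers the potential
$$\Lambda_{m+1}=\frac{L(s_{m+1})-L^*}{\eta^2}+\frac{\sigma\chi}{\eta}\big(L(x_m)-L^*\big)+\frac{\sigma}{2\eta^2c^2}\|x_{m+1}-x_m\|^2 ,$$
where $L^*=\min L$. Under Assumptions 1–4 below, and in the region
$$2\sigma\eta<1,\qquad c\le 1-1/\sqrt3, \tag{2.2}$$
it claims that for all $m\ge1$
$$\Lambda_{m+1}\le q\,\Lambda_m,\qquad q=\frac{\sigma\chi}{\sigma\chi+2\mu\Theta^2(1-2\sigma\eta)}, \tag{2.3}$$
and hence that $L(x_m)-L^*=O(q^m)$.

The three invalid steps are as follows.

- Lemma 5 of [2] discards a multiple of $L(x_{m-1})-L(x_m)$, which may be negative.
- Corollary 4 of [2] deletes a nonnegative term from the larger side of an inequality.
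- The final contraction step needs $\Lambda_{m+1}\le\frac{\sigma\chi}{\eta}(L(x_m)-L^*)$, but only the reverse inequality is available.

### 2.1.2 Related Work

**Boosting and primal averaging.** The minimal cosine angle is due to Lu and Mazumder [4], who prove linear convergence of boosting without momentum. The potential $\Lambda$ is the constant-parameter case of Defazio's potential for stochastic gradient descent with momentum [5]. With exact gradients, (2.1) is the heavy-ball method. The analysis of that method by Ghadimi, Feyzmahdavian and Johansson [6] already uses the extrapolated point $s_m$ and telescopes the momentum cross term by convexity.

**Greedy methods with momentum.** For the squared loss, SPA-GBM is a greedy Kaczmarz method with momentum. Loizou and Richtárik [7] study randomized versions, and greedy versions appear in [8–10]. The analyses of Morshed and coauthors [8, 9] are the closest precedents for our treatment of the weak learners. They carry the previous round's greedy objective, which corresponds to our term $\|b_{m-1}\|^2$. These results concern linear systems and linear feasibility problems.

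**Cycles.** Lessard, Recht and Packard [11] showed that the heavy-ball method can fail to converge. Goujaud, Taylor and Dieuleveut [12] built cycles on roots of unity, and Proposition 2 borrows their use of rotational symmetry. See also [13] for a higher-dimensional cycle and [14] for cycles reached from zero velocity. Those examples use exact gradients, for which the method converges throughout (2.2) by [6, Theorem 4]. In our example the weak learners cause the failure.

**Position of this work.** For the squared loss, Lemma 2 is essentially the telescoping computation of [6–9]. Evaluating quadratic bounds at shifted points is the device behind the standard proof of co-coercivity [15, Theorem 2.1.5]. Our contribution is to combine the two through the upper model, which handles general losses with greedy learners. We know of no earlier valid proof in this setting.

## 2.2 Methods

### 2.2.1 Setup and Notation

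Let $\mathcal B$ be the class of weak learners, regarded as vectors of predictions on $N$ samples. Give $\mathcal F=\operatorname{span}\mathcal B$ the inner product $\langle f,g\rangle=\frac1N\sum_i f_ig_i$. Let $L:\mathcal F\to\mathbb R$ be the empirical risk, and let $x_0\in\mathcal F$. The assumptions are those of [2].

**Assumption 1 (Smoothness).** *$\nabla L$ is $\sigma$-Lipschitz.*

**Assumption 2 (Strong convexity).** *$L$ is $\mu$-strongly convex, where $0<\mu\le\sigma$.*

**Assumption 3 (Scaling and minimal cosine angle).** *$\mathcal B$ is closed under multiplication by real numbers. For some $\Theta\in(0,1]$, every nonzero $r\in\mathcal F$ admits a nonzero $h\in\mathcal B$ with $\langle r,h\rangle\ge\Theta\|r\|\|h\|$.*

**Assumption 4 (Exact least squares).** *$b_m$ minimizes $\|r_m-h\|$ over $h\in\mathcal B$.*

Put $p_m=(x_{m+1}-x_m)/\eta$ and $p_{-1}=0$. Rearranging (2.1) gives
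$$s_{m+1}=x_m+\frac\eta c\,p_m,\qquad s_m=x_m+\chi\eta\,p_{m-1},\qquad p_m=(1-c)p_{m-1}+c\,b_m. \tag{2.4}$$
The *upper model* at $x_m$ is
$$U_m(f)=L(x_m)-\langle r_m,f-x_m\rangle+\frac\sigma2\|f-x_m\|^2 .$$
Smoothness and strong convexity give, respectively, the two inequalities
$$0\le U_m(f)-L(f)\le\frac{\sigma-\mu}2\|f-x_m\|^2. \tag{2.5}$$
Finally, set
$$\gamma=1-\frac\eta2\Big(\sigma+\frac{(\sigma-\mu)\chi^2}{1+2\chi}\Big)=1-\frac\eta2\Big(\mu+\frac{\sigma-\mu}{c(2-c)}\Big). \tag{2.6}$$

### 2.2.2 Key Lemmas

**Lemma 1 (Least-squares fit).** *For every $m\ge0$ and $h\in\mathcal B$,*
$$\langle r_m,b_m\rangle=\|b_m\|^2,\qquad 2\langle r_m,h\rangle\le\|b_m\|^2+\|h\|^2,\qquad \|b_m\|\ge\Theta\|r_m\| .$$

*Proof.* The function $t\mapsto\|r_m-tb_m\|^2$ is minimized at $t=1$, which gives the identity. Expanding $\|r_m-b_m\|^2\le\|r_m-h\|^2$ then gives the second claim. For the third, apply the second to the learner of Assumption 3, scaled to have norm $\Theta\|r_m\|$. □

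**Lemma 2 (Descent of the upper model).** *For every $m\ge1$,*
$$U_m(s_{m+1})+\frac{\chi\eta}2\|b_m\|^2\ \le\ U_{m-1}(s_m)+\frac{\chi\eta}2\|b_{m-1}\|^2-\gamma\eta\|b_m\|^2. \tag{2.7}$$

*Proof.* The difference $D=U_m-U_{m-1}$ is affine, with gradient $r_{m-1}-r_m-\sigma\eta p_{m-1}$. By (2.4), $\nabla U_m(s_m)=\sigma\chi\eta p_{m-1}-r_m$. Expanding $U_m$ about $s_m$ and using $\langle r_m,b_m\rangle=\|b_m\|^2$, we obtain
$$\begin{aligned}
U_m(s_{m+1})-U_{m-1}(s_m)
&=D(s_m)+\eta\langle\sigma\chi\eta p_{m-1}-r_m,\,b_m\rangle+\tfrac{\sigma\eta^2}2\|b_m\|^2\\
&=D(s_m-\chi\eta b_m)+\chi\eta\langle r_{m-1}-r_m,\,b_m\rangle-\eta\big(1-\tfrac{\sigma\eta}2\big)\|b_m\|^2 .
\end{aligned}$$

For the first term, let $u=\chi\eta b_m/(1+2\chi)$. By (2.5), both $D(x_m-u)$ and $-D(x_{m-1}+u)$ are at most $\frac{\sigma-\mu}2\|u\|^2$. Since $D$ is affine and $s_m=(1+\chi)x_m-\chi x_{m-1}$,
$$D(s_m-\chi\eta b_m)=(1+\chi)D(x_m-u)-\chi D(x_{m-1}+u)\le\frac{(\sigma-\mu)\chi^2\eta^2}{2(1+2\chi)}\|b_m\|^2 .$$

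For the second term, Lemma 1 at round $m-1$ with $h=b_m$ gives
$$\langle r_{m-1}-r_m,b_m\rangle\le\tfrac12\big(\|b_{m-1}\|^2-\|b_m\|^2\big).$$
Substituting these two bounds proves (2.7). □

### 2.2.3 Lyapunov Analysis

Lemma 2 already exhibits a decreasing quantity when $\gamma>0$. Adding a multiple of $\|p_m\|^2$ makes it contract.

**Definition 1 (Potential).** *For $m\ge0$, let*
$$V_m=U_m(s_{m+1})-L^*+\frac{\chi\eta}2\big(\|b_m\|^2+\gamma\|p_m\|^2\big).$$

Convexity of the squared norm, applied to the last identity in (2.4), gives
$$\chi\big(\|p_m\|^2-\|p_{m-1}\|^2\big)\le\|b_m\|^2-\|p_m\|^2 .$$
For $\gamma>0$ and $m\ge1$, multiply this by $\gamma\eta/2$ and add (2.7). The result is
$$V_{m-1}-V_m\ \ge\ \frac{\gamma\eta}2\big(\|b_m\|^2+\|p_m\|^2\big). \tag{2.8}$$

### 2.2.4 Main Convergence Result

**Theorem 1 (Linear convergence of SPA-GBM, corrected).** *Let Assumptions 1–4 hold, and let $c\in(0,1)$ and $\eta>0$ satisfy*
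$$\eta\Big(\mu+\frac{\sigma-\mu}{c(2-c)}\Big)<2. \tag{2.9}$$
*With $\gamma\in(0,1)$ as in (2.6), put*
$$\kappa=\min\Big\{\eta\mu\Theta^2,\ \frac{c^2}{\sigma\eta}\Big\},\qquad \rho=\frac{\gamma\kappa}{3+\gamma\kappa}.$$
*Then for all $m\ge1$,*
$$\boxed{V_m\le(1-\rho)V_{m-1}}\qquad\text{and}\qquad L(x_m)-L^*\le\frac{(1-\rho)^m\,V_0}{\chi\eta\mu\Theta^2}.$$

*Proof.* Minimizing the strong-convexity lower bound at $x_m$ and applying Lemma 1 gives
$$L(x_m)-L^*\le\frac{\|r_m\|^2}{2\mu}\le\frac{\|b_m\|^2}{2\mu\Theta^2}. \tag{2.10}$$
Let $v=s_{m+1}-x_m=\eta p_m/c$. Since $-\langle r_m,v\rangle\le\frac1{2\sigma}\|r_m\|^2+\frac\sigma2\|v\|^2$ and $\mu\le\sigma$,
$$U_m(s_{m+1})-L^*\le\frac{\|b_m\|^2}{\mu\Theta^2}+\frac{\sigma\eta^2}{c^2}\|p_m\|^2\le\frac\eta\kappa\big(\|b_m\|^2+\|p_m\|^2\big).$$
The two numbers defining $\kappa$ have product at most $c^2$, so $\chi\le1/c\le1/\kappa$. Hence, by (2.8),
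$$V_m\le\frac{3\eta}{2\kappa}\big(\|b_m\|^2+\|p_m\|^2\big)\le\frac3{\gamma\kappa}(V_{m-1}-V_m),$$
which is the contraction. Finally, $U_m\ge L\ge L^*$ implies $V_m\ge\frac{\chi\eta}2\|b_m\|^2$, and (2.10) gives the bound on $L(x_m)-L^*$. □

**Remark 1 (Parameters covered).** The left side of (2.9) is at most $\sigma\eta/(c(2-c))$, so $\sigma\eta<2c(2-c)$ suffices for every loss. In particular, Theorem 1 applies in the following cases.

1. For the squared loss, $\mu=\sigma=1$, and it applies to all $\eta<2$ and $c\in(0,1)$. This contains (2.2).
2. For a general loss, it applies whenever $2\sigma\eta<1$ and $c\ge1-\sqrt3/2\approx0.134$. The upper bound on $c$ in (2.2) is not needed.
3. For the choice $\eta=\frac{c(2-c)}{2\sigma(1-c)}$ of [2, Remark 3], it applies to every $c$ admitted there, with $\gamma>1/2$.
4. For $\sigma\eta\le c$, we have $\gamma\ge1/2$ and $\kappa=\eta\mu\Theta^2$, so $\rho\ge\eta\mu\Theta^2/7$.

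## 2.3 Counterexamples

Both examples start at rest from the best constant predictor, as Algorithm 2 of [2] prescribes. Neither depends on how ties are broken.

### 2.3.1 Failure of the Stated Rate

**Proposition 1.** *There is a least-squares problem with $\mu=\sigma=\Theta=1$ on which (2.3) and the bound $L(x_m)-L^*=O(q^m)$ both fail, for every $c\in(0,1)$ and every $\eta\in(0,1/4)$.*

*Proof.* Take two samples with label vector $y=(1,-1)$, the risk $L(f)=\frac12\|f-y\|^2$, and $\mathcal B=\mathbb Ry$. The best constant is $x_0=0$. Writing $x_m=(1-\zeta_m)y$, we have $L(x_m)-L^*=\zeta_m^2/2$ and
$$\zeta_{m+1}=(2-c-c\eta)\zeta_m-(1-c)\zeta_{m-1},\qquad\zeta_{-1}=\zeta_0=1. \tag{2.11}$$
By induction,
$$\zeta_m^2-\zeta_{m+1}\zeta_{m-1}=c\eta\,(1-c)^m .$$
Thus $\zeta_m^2=O(q^m)$ forces $q\ge1-c$. For $\eta<1/4$, however,
$$q=\frac{\chi}{\chi+2-4\eta}<\frac\chi{\chi+1}=1-c .$$
So the bound fails, and therefore so does (2.3), which implies it. □

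### 2.3.2 Failure of Convergence in the Stated Region

**Proposition 2.** *Let $c=\pi/(2n)$ with $n$ a sufficiently large integer. There are a step size $\eta=(41+o(1))c$ and a problem satisfying Assumptions 1–4 with $\sigma=2$ for which $\liminf_m\,(L(x_m)-L^*)>0$. For large $n$, these parameters satisfy (2.2).*

*Proof.* We construct a periodic orbit and then add one coordinate that steers the algorithm onto it from rest. We use sums over samples in both the risk and the inner product. This common rescaling changes neither the iterates nor $\mu,\sigma,\Theta$. By (2.4), the iteration is
$$x_{m+1}=(2-c)x_m-(1-c)x_{m-1}+c\eta\,b_m,\qquad x_{-1}=x_0. \tag{2.12}$$

*(i) The orbit and the loss.* Let $\theta=2\pi/n=4c$, and take the samples $t=0,\theta,\dots,(n-1)\theta$. Let $E$ be the space of functions $\operatorname{Re}(f_1e^{it}+f_2e^{2it})$, written $(f_1,f_2)\in\mathbb C^2$. Its inner product is $\frac n2\operatorname{Re}(\bar f_1g_1+\bar f_2g_2)$. For $m\in\mathbb Z$, define
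$$X_0(t)=\cos t+\tfrac12\sin2t,\qquad X_m(t)=X_0(t+m\theta),$$
$$H_m=(2-c)X_m-(1-c)X_{m-1}-X_{m+1}.$$
Then $|X_0(t)|\le3\sqrt3/4<4/3$. In coordinates, $X_0=(1,-\frac i2)$ and $H_0=(\lambda_1,-\frac i2\lambda_2)$, where
$$\lambda_k=P_k-iQ_k,\qquad P_k=(2-c)(1-\cos k\theta),\qquad Q_k=c\sin k\theta .$$
As $n\to\infty$, we have $\lambda_k/\theta^2\to k^2-ik/4$. Take as weak learners all multiples of $H_0,\dots,H_{n-1}$. These $n$ vectors have equal norms, and they span $E$ because $\lambda_1\lambda_2\ne0$.

Put $\delta=(2Q_1+Q_2)/(P_2-P_1)$, which tends to $1/3$. Define $\ell$ by $\ell(0)=0$ and $\ell'(u)=u-\delta u^2$ on $[-\frac43,\frac43]$, continuing $\ell'$ along its tangent lines outside this interval. For large $n$, we have $\frac1{10}\le\ell''\le2$. Let $L_E(f)=\sum_t\ell(f(t))$.

For $n\ge7$, the projection of $X_0^2$ onto $E$ is $\frac12\sin t+\frac12\cos2t$. Hence
$$g:=\nabla L_E(X_0)=\big(1+\tfrac{i\delta}2,\ -\tfrac i2(1-i\delta)\big).$$

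*(ii) The greedy choice.* We have $\langle g,H_j\rangle=\frac n2C(j\theta)$, where
$$C(\tau)=\operatorname{Re}(w_1e^{i\tau}+w_2e^{2i\tau}),\qquad w_1=(1-\tfrac{i\delta}2)\lambda_1,\qquad w_2=\tfrac14(1+i\delta)\lambda_2 .$$
The choice of $\delta$ makes $\operatorname{Im}(w_1+2w_2)=0$. We may therefore write $w_1=a_1-2id$ and $w_2=a_2+id$ with $a_1,a_2,d$ real, and
$$C(\tau)=a_1\cos\tau+a_2\cos2\tau+d\,(2\sin\tau-\sin2\tau).$$
Since $(a_1,a_2,d)/\theta^2\to(23,25,5)/24$, we have $a_1,a_2>4d>0$ for large $n$. For $0<\tau<2\pi$, it follows that
$$\begin{aligned}
C(0)-C(\tau)&\ge(a_1-2d\sin\tau)(1-\cos\tau)>0,\\
C(0)+C(\tau)&\ge4d\,(1+\cos\tau+2\cos^2\tau)-3d\ge d/2>0 .
\end{aligned}$$
So the unique least-squares fit to $-g$ is its projection onto $H_0$. This projection equals $-H_0/(c\eta)$ if we define $\eta$ by
$$c\eta=\frac{\|H_0\|^2}{\langle g,H_0\rangle}=\frac{|\lambda_1|^2+|\lambda_2|^2/4}{a_1+a_2}=\Big(\frac{41}{16}+o(1)\Big)\theta^2=(41+o(1))c^2 .$$
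Shifts by $\theta$ preserve the inner product, $L_E$ and the learner class. The fit at $X_m$ is therefore $-H_m/(c\eta)$, and the periodic sequence $(X_m)$ obeys the recurrence in (2.12).

*(iii) An extra coordinate.* Fix a large $n$. The characteristic polynomial of (2.11) has discriminant $c^2(1+\eta)^2-4c\eta<0$, so $\zeta_m$ changes sign. Let $K\ge1$ be the first index with $\zeta_K\le0$. For a large number $R$, put
$$z_m=R\zeta_m\quad(m\le K),\qquad v=\frac{X_0-X_{-1}}{z_K-z_{K-1}},\qquad Y(z)=X_0+(z-z_K)v .$$
Then $\|v\|=O(1/R)$, while $Y(0)$ and the points $Y(z_m)$ do not depend on $R$.

Add one sample, so that $\mathcal F=E\oplus\mathbb R$. Let $\mathcal B$ consist of the multiples of the vectors $(H_j,0)$ and of $h_*=(v,1)$. These span $\mathcal F$, so Assumption 3 holds by compactness of the unit sphere. Let $L(f,z)=L_E(f)+\psi(z)$, where $\min\psi=0$ and
$$\psi'(z)=\begin{cases}\|h_*\|^2z-\langle\nabla L_E(Y(z)),v\rangle,&z\ge0,\\[2pt] \psi'(0)+z/R^2,&z<0.\end{cases}$$
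For $z>0$ we have $|\psi''(z)-1|\le\|v\|^2$. Thus, for large $R$, Assumptions 1 and 2 hold with $\sigma=2$ and $\mu=R^{-2}$. Also $\psi'(0)=O(1/R)$.

*(iv) The trajectory.* Start at $s_0=x_0=(Y(z_0),z_0)$. If $m<K$ and $x_m=(Y(z_m),z_m)$, then the projection of $r_m$ onto $h_*$ is $-z_mh_*$. Its norm is at least $R\zeta_m$, whereas the projections onto the $(H_j,0)$ do not depend on $R$. So $b_m=-z_mh_*$ for large $R$. Comparing (2.11) with (2.12), we obtain $x_m=(Y(z_m),z_m)$ for all $m\le K$ by induction. In particular, the $E$-components of $x_{K-1}$ and $x_K$ are $X_{-1}$ and $X_0$.

Now let $m\ge K$, and suppose $h_*$ was not selected in rounds $K,\dots,m-1$. By (ii) and (2.12),
$$x_m=\Big(X_{m-K},\ \ z_K+(z_K-z_{K-1})\sum_{j=1}^{m-K}(1-c)^j\Big).$$
The last coordinate is nonpositive and is $O(R)$ uniformly in $m$. Hence $\langle r_m,h_*\rangle=O(1/R)$ uniformly in $m$. The projection of $r_m$ onto $(H_{m-K},0)$ has the fixed positive norm $\|H_0\|/(c\eta)$. For one sufficiently large $R$, independent of $m$, the learner $h_*$ is therefore not selected in round $m$ either.

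Consequently the $E$-component cycles forever, and smoothness gives
$$L(x_m)-L^*\ge\frac{\|r_m\|^2}{2\sigma}\ge\frac{\|g\|^2}{4}>0\qquad(m\ge K).$$

*(v) The initial predictor.* Translate each sample's loss so that $x_0=0$. Add a last sample on which all learners vanish, with a quadratic loss whose slope at $0$ cancels the sum of the other slopes. This changes $L$ on $\mathcal F$ only by a constant, and it makes $0$ the best constant predictor. Giving the samples distinct labels lets us regard their losses as one function of label and prediction. □

# Chapter 3. Conclusion

Linear convergence of SPA-GBM follows from one comparison of consecutive upper models, together with the optimality of the least-squares fit. The resulting theorem keeps the assumptions of [2] on the loss and the learners, but it uses a different potential, rate and parameter region. Propositions 1 and 2 show that neither the original rate nor the whole original region can be kept.

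We have not determined the exact stability boundary, and we do not claim that our rate is optimal. For general losses and small $c$, convergence is guaranteed when $\sigma\eta<(4-2c)c$ and can fail at $\sigma\eta=(82+o(1))c$. Finding the best constant remains open.
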